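# A Sparse Ky Fan Theorem for Nested Orthogonal Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical PCA, one orthonormal sequence is optimal for every number of components at once. Sequential methods for Sparse Principal Component Analysis (SPCA) also return one sequence, but their prefixes need not be jointly optimal. This work determines how much sparsity must be given up to restore the classical property.

First, we prove a **sparse Ky Fan theorem**. For every covariance matrix there is one exactly orthonormal sequence whose first $r$ vectors explain a $(1-\varepsilon)$ fraction of the joint $p$-sparse optimum, for all $r\le n/s$ simultaneously. Its sparsity is $s=\exp(O_\varepsilon(\log^{3/2}p\,\log\log p))$, independent of the dimension $n$ and of the number of components.

Second, we prove that **the exponent $3/2$ is optimal**. Every constant-factor guarantee requires sparsity $\exp(\Omega(\log^{3/2}p))$. With no relaxation of sparsity, the worst-case loss of the best sequence lies between $\Omega(\log p/\log\log p)$ and $O(\log^2p)$.

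## 1 Introduction

Principal component analysis (PCA) summarizes a covariance matrix by an ordered orthonormal basis. By Ky Fan's maximum principle [2], the first $r$ vectors of this basis explain as much variance as any $r$ orthonormal vectors, for every $r$. One can therefore compute the components once and choose their number afterwards.

Sparse PCA [3] limits each component to $p$ variables, so that it can be interpreted. Already the first component is NP-hard to approximate arbitrarily well [4]. With several components, sparsity and orthogonality also interact, and two formulations have developed.

The *joint* formulation fixes $r$ and maximizes the total variance of $r$ orthonormal sparse vectors. Asteris et al. [5] study disjoint supports and show that deflation can be suboptimal. Cory-Wright and Pauphilet [6] give relaxations for overlapping supports. Del Pia and Zhou [7] give an approximation scheme when the rank and $r$ are fixed. These methods may return unrelated components for different values of $r$.

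The *sequential* formulation returns one sequence. Cheng and Hu [1] compute each component optimally among the sparse vectors orthogonal to its predecessors. They observe that the resulting variances depend on early choices and need not be jointly optimal, and they ask for methods that reach the joint optimum exactly or approximately.

Behind this request is a question that no improvement in solvers can settle: *does there exist one sparse orthonormal sequence all of whose prefixes are nearly jointly optimal?* Running PCA on the union of the supports of all joint solutions gives such a sequence, but its sparsity grows with the number of components. The same growth occurs in the iterative encoders of Magdon-Ismail and Boutsidis [8], which concern reconstruction error. Bernstein, Disser and Groß [9] obtain constant ratios for many incremental problems by concatenating optimal solutions of growing size. We start from their idea, but concatenated SPCA solutions are not orthogonal. To our knowledge, it was not known whether any sparsity depending only on $p$ and $\varepsilon$ suffices for a $(1-\varepsilon)$ guarantee.

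The main **contributions** are the following.

1. **A sparse Ky Fan theorem (Section 5).** Sparsity $\exp((\log p)^{3/2+o(1)})$ suffices for every prefix to be $(1-\varepsilon)$-optimal. No assumption is made on the rank, spectrum or block structure of the matrix.

2. **A matching lower bound (Section 6).** The exponent $3/2$ cannot be lowered, even for a constant-factor guarantee. In particular, sparsity polynomial in $p$ is not enough. The bound applies to every sequential method, whatever its running time or look-ahead.

3. **The trade-off at smaller sparsity (Section 3).** For all $s\ge Cp\log\log p$, we determine the loss to be $1+\log^3p/\log^2s$, up to powers of $\log\log p$. At $s=p$ the loss is $O(\log^2p)$.

Several techniques are borrowed. Chebyshev acceleration with norm-preserving dilations is familiar from quantum singular value transformation [10]. Our diagonalization step combines Brockett's potential [12] with an energy increment argument in the style of [13]. Jacobi rotations were used for sparse eigenvectors in [14]. The lower bound uses the polynomial method of Nisan and Szegedy [11].

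## 2 Notation

Throughout, $Q\in\mathbb R^{n\times n}$ is nonzero and positive semi-definite, $p\ge2$, logarithms have base 2, and
$$L=\lceil\log p\rceil+4 .$$
We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The *support* of a matrix is its set of nonzero rows. For an index set $H$, the matrix $I_H$ has the corresponding coordinate vectors as columns, $P_H=I_HI_H^\top$, and $Q_H$ is the principal submatrix.

For a matrix $Y$ with columns $y_i$ and a real number $r\ge0$, let
$$\operatorname{var}(Y)=\operatorname{tr}(Y^\top QY),\qquad F_Y(r)=\max\Big\{\sum_iw_i\,y_i^\top Qy_i:\ 0\le w_i\le1,\ \sum_iw_i\le r\Big\}.$$
Thus $F_Y(r)$ is the variance of the best $r$ columns. We will often use
$$F_Y(\lambda r)\le\lambda F_Y(r)\quad(\lambda\ge1),\qquad \operatorname{var}(YC)\le\|C\|^2\operatorname{var}(Y).$$

## 3 Nested Sparse Principal Component Analysis

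**Definition 3.1 (Joint optimum and price of nestedness).** Let $J_p(r)$ be the maximum of $\operatorname{var}(V)$ over all $n\times r$ matrices $V$ with orthonormal $p$-sparse columns. For $s\ge p$, the *price of nestedness* is
$$\rho(p,s)=\sup_{n,\;Q,\;K\le n/s}\ \inf_{x_1,\dots,x_K}\ \max_{r\le K}\ \frac{J_p(r)}{\sum_{k\le r}x_k^\top Qx_k},$$
where $x_1,\dots,x_K$ range over orthonormal $s$-sparse vectors.

For $r\le n/p$, the function $J_p(r)$ is non-decreasing, because an unused coordinate vector can be added to a solution. The ratio $J_p(r)/r$ is non-increasing, because the worst column can be removed. Also $\operatorname{tr}Q_H\le J_p(r)$ whenever $|H|\le r$.

**Remark 3.2.** The condition $K\le n/s$ says that $K$ disjoint supports fit in $\mathbb R^n$, so that a sequence can always be continued. Without it, the sequential problem of [1] can become infeasible. Suppose $Q\in\mathbb R^{4\times4}$ has distinct eigenvalues, with eigenvectors proportional to $(0,2,1,1)$, $(1,0,1,-1)$, $(2,-1,0,2)$, $(-2,-2,3,1)$ in decreasing order. For $p=3$ the first three are selected, and no fourth component exists.

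We now state the main results.

**Theorem 3.3 (Sparse Ky Fan theorem).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $s\ge2^{C_\varepsilon L^{3/2}\log L}$ and $K\le n/s$. For every $Q$ there are orthonormal $s$-sparse vectors $x_1,\dots,x_K$ such that*
$$\sum_{k\le r}x_k^\top Qx_k\ge(1-\varepsilon)J_p(r)\qquad\text{for all }r\le K.$$

**Theorem 3.4 (Lower bound).** *Let $s=p^\kappa$ with $\kappa\ge1$, and let $\xi=(\log p)/\kappa^2$. Then $\rho(p,s)\ge c\,\xi/\log(2+\xi)$ for an absolute constant $c>0$.*

**Theorem 3.5 (Smaller sparsity).** *We have*

- *(a) $\rho(p,p)=O(L^2)$.*

*If $s=p^\kappa\ge(1+\lceil\log L\rceil)p$, then also*

- *(b) $\rho(p,s)=O(L)$;*
- *(c) $\rho(p,s)=O\big(1+L\log^2(2\kappa)/\kappa^2\big)$.*

The proofs are in Section 5, Section 6 and Appendix A.3, respectively. The first two theorems immediately give the following threshold.

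**Corollary 3.6.** *Fix $\rho_0>1$, and let $s^*(p)$ be the least $s\ge p$ with $\rho(p,s)\le\rho_0$. As $p\to\infty$,*
$$\Omega(\log^{3/2}p)\ \le\ \log s^*(p)\ \le\ O(\log^{3/2}p\,\log\log p).$$

The exponent has a simple origin. About $\log p$ scales of $r$ can compete for the same variables. Separating them takes a matrix polynomial of degree about $\sqrt{\log p}$, and each unit of degree multiplies the sparsity by a power of $p$.

## 4 Sparse Orthogonalization and Diagonalization

### 4.1 Sparse Contractions

We postpone exact orthogonality to the last step. Until then, each matrix carries a sparse certificate that it can be completed to one with orthonormal columns.

**Definition 4.1.** A symmetric matrix is an *$s$-square* if it equals $Z^\top Z$ for some $Z$ with $s$-sparse columns. A matrix $Y$ is an *$s$-contraction* if its rows and columns are $s$-sparse and $I-Y^\top Y$ is an $s$-square.

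The rows of $Z$ are not required to be sparse.

**Lemma 4.2.** *Let $s\ge2$.*

- *(a) A nonnegative combination of $s$-squares is an $ms$-square if each index is in the support of at most $m$ of them. If $S$ is an $s$-square and $B$ has $s$-sparse columns, then $B^\top SB$ is an $s^2$-square.*
- *(b) Direct sums of $s$-contractions are $s$-contractions. Their transposes, submatrices, zero-paddings, multiples by $\theta\in[0,1]$, and products of two are $s^{O(1)}$-contractions.*
- *(c) Suppose $S$ has $s$-sparse columns, and $S$ and $\lambda I-S$ are $s$-squares. If a polynomial $f$ of degree at most $d$, where $d\ge1$, is nonnegative on $[0,\lambda]$, then $f(S)$ is an $s^{O(d)}$-square.*
- *(d) If $Y=[Y_1,\dots,Y_m]$ and each $Y_i$ is an $s$-contraction, then $mI-Y^\top Y$ is an $ms$-square.*

*Proof.* For (a), stack or multiply the factors. For (b), use
$$I-B^\top A^\top AB=(I-B^\top B)+B^\top(I-A^\top A)B,$$
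$$I-AA^\top=(I-AA^\top)^2+A(I-A^\top A)A^\top .$$
Submatrices, paddings and multiples are products with 1-contractions.

For (c), the Markov–Lukács theorem [15, Theorem 1.21.1] writes $f$ as $f_1^2+z(\lambda-z)f_2^2$ or as $zf_1^2+(\lambda-z)f_2^2$, with $\deg f_i\le d$. Since $\lambda z(\lambda-z)=z(\lambda-z)^2+(\lambda-z)z^2$, part (a) applies.

Part (d) is the identity
$$m\sum_i\|a_i\|^2-\Big\|\sum_iY_ia_i\Big\|^2=m\sum_i\big(\|a_i\|^2-\|Y_ia_i\|^2\big)+\sum_{i<j}\|Y_ia_i-Y_ja_j\|^2.\qquad\square$$

The next lemma frees a matrix from a set of rows, at the cost of selecting those coordinates separately.

**Lemma 4.3 (Removing rows).** *Let $\delta\in(0,1)$ and $\|V\|\le1$, and suppose $B=(I-P_H)V$ is an $s$-contraction. There is an $s^{O_\delta(1)}$-contraction $B'$, vanishing on every row and column on which $B$ vanishes, such that*
$$\operatorname{tr}Q_H+\operatorname{var}(B')\ge(1-\delta)\operatorname{var}(V).$$

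*Proof.* Put $\gamma=\delta/2$. Choose a polynomial $h$ with $(z+\gamma)^{-1}\le h(z)^2\le(z+\gamma/2)^{-1}$ on $[0,1]$, and set $B'=B\,h(B^\top B)$. Lemma 4.2(c), applied to $1-zh(z)^2$, gives the certificate.

The function $\varphi(z)=z/(z+\gamma)$ is operator monotone, and $VV^\top\preceq2(P_H+BB^\top)$. Hence
$$P_H+B'B'^\top\succeq\varphi(P_H+BB^\top)\succeq\varphi(VV^\top/2)\succeq VV^\top/(1+\delta).$$
Take inner products with $Q$. $\square$

A certificate is turned into exact orthogonality by placing its rows on unused variables.

**Lemma 4.4 (Exact orthogonality).** *Let $Y^\top Y+Z^\top Z=I$, and let $z_a^\top$ be the nonzero rows of $Z$. Let $u_a$ be unit vectors with $u_a^\top Qu_a\le q$, whose supports are disjoint from each other and from that of $Y$. For independent uniform signs $\sigma_a$, put*
$$X=Y+\sum_a\sigma_au_az_a^\top .$$
*Then $X^\top X=I$. For every set $S$ of columns with $v=\operatorname{var}(Y_S)>0$ and every $\beta>0$,*
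$$\Pr[\operatorname{var}(X_S)<(1-\beta)v]\le\frac{4q}{\beta^2v}.$$
*If $u_a^\top QY_S=0$ for all $a$, then $\operatorname{var}(X_S)\ge v$ for all signs.*

*Proof.* Orthonormality is immediate. Since $Q\succeq0$, we have $\operatorname{var}(X_S)\ge v+2\chi$, where $\chi=\sum_a\sigma_au_a^\top QY_Sz_{a,S}$. By Cauchy–Schwarz, $\mathbb E\chi^2\le q\operatorname{var}(Y_SZ_S^\top)\le qv$. Apply Chebyshev's inequality. $\square$

### 4.2 Sparse Gram–Schmidt Orthogonalization

Call $Y=[Y_1,\dots,Y_T]$ an *$(s,\ell)$-chain*, where $s,\ell\ge2$, if each block $Y_t$ is an $s$-contraction, and $Y_t,Y_u$ have disjoint supports whenever $|t-u|\ge\ell$.

**Theorem 4.5 (Sparse Gram–Schmidt).** *Let $Y$ be an $(s,\ell)$-chain and let $\delta\in(0,1)$. There is an invertible block upper triangular matrix $R$ such that $X=YR$ is an $(s\ell)^{O_\delta(\sqrt\ell\log\ell)}$-contraction, with the following property. If $A=YE$ consists of some columns of $Y$, where $E$ is the selection matrix, and $\|A\|\le1$, then*
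$$A=XC\quad\text{with}\quad C=R^{-1}E,\qquad\|C-X^\top A\|\le\delta .$$

*Proof.* See Appendix A.1. $\square$

The containment $A=XC$ is exact. This matters because $Q$ may amplify an arbitrarily small error in a direction outside the span of $X$.

### 4.3 Sparse Diagonalization

The second tool is a sparse substitute for an eigenbasis. It satisfies Ky Fan's inequality approximately, against all sparse competitors.

**Theorem 4.6 (Sparse diagonalization).** *Let $Q$ be an $N\times N$ positive semi-definite matrix, $s\ge2$ and $\delta\in(0,1)$. There is an $N\times N$ $s^{O_\delta(1)}$-contraction $U$ with $UU^\top\succeq(1-\delta)I$ such that every $s$-contraction $Y$ with $k$ columns satisfies*
$$\operatorname{var}(Y)\le F_U(k+\delta N)+\delta\operatorname{tr}Q .$$

*Proof.* See Appendix A.2. $\square$

## 5 Nested SPCA via Merging

### 5.1 The Merging Theorem

The errors in Theorem 4.6 are small only when $k$ is comparable to $N$. We therefore orthogonalize a whole chain once and then diagonalize it window by window.

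**Theorem 5.1 (Merging).** *Let $Y$ be an $(s,\ell)$-chain, $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Group its blocks into consecutive windows, and let $N_i$ be the number of columns in the first $i$ windows, with $N_0=0$. There is an $(s\ell)^{O_{\varepsilon,\Lambda}(\sqrt\ell\log\ell)}$-contraction $X$, supported within the support of $Y$, with the following property.*

*Suppose $A$ consists of columns from the first $i$ windows, $k$ of them from window $i$, and $\|A\|\le1$. Then*
$$F_X(r)\ge(1-\varepsilon)\operatorname{var}(A)\qquad\text{whenever}\quad r\ge\max\{N_{i-1}+k,\ N_i/\Lambda\}.$$

*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon/\Lambda$. Take $X'=YR$ from Theorem 4.5 and put $Q'=X'^\top QX'$. For each window $j$, apply Theorem 4.6 to the corresponding diagonal block of $Q'$, with a sparsity parameter $s''$ specified below. Call the result $U_j$, and set
$$X=X'\operatorname{diag}(U_1,U_2,\dots).$$

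Given $A$, write $A=X'C$ as in Theorem 4.5, so that $\|C\|\le1+\delta$. By triangularity, $C$ is supported on the first $N_i$ rows, and its rows in window $i$ vanish outside $k$ columns. Let $\tau$ be the trace of $Q'$ on the first $N_i$ rows, and let $H$ be the set of the first $N_{i-1}$ rows.

Replace the submatrix of $C$ in window $i$ and in these $k$ columns by the corresponding submatrix of $X'^\top A$. The result $\widehat C$ satisfies $\|\widehat C-C\|\le\delta$. Apply Lemma 4.3 to $\widehat C/(1+2\delta)$, with $Q'$ in place of $Q$. We obtain an $s''$-contraction $B'$, supported in window $i$ and with at most $k$ nonzero columns, such that
$$\operatorname{var}(A)=\operatorname{tr}(C^\top Q'C)\le\operatorname{tr}Q'_H+\operatorname{tr}(B'^\top Q'B')+O(\delta)\tau .$$
Here $s''=(s\ell)^{O_\delta(\sqrt\ell\log\ell)}$ does not depend on $A$.

The first $N_{i-1}$ columns of $X$ have variance at least $(1-\delta)\operatorname{tr}Q'_H$. Applying the guarantee of $U_i$ to $B'$ therefore gives
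$$\operatorname{var}(A)\le F_X(N_{i-1}+k+\delta N_i)+O(\delta)\tau .$$
Finally, $N_i\le\Lambda r$ and $\tau\le2F_X(N_i)\le2\Lambda F_X(r)$. Hence $\operatorname{var}(A)\le(1+O(\delta\Lambda))F_X(r)$. $\square$

### 5.2 Proof of Theorem 3.3

We use Theorem 5.1 twice. The first use produces a good sequence for each bounded range of scales. The second joins these sequences. Its windows end in the *middle* of each range, where a good ordering is already available.

*Proof.* Let $\varepsilon=1/M$ for an integer $M\ge14$. It suffices to obtain the factor $1-O(\varepsilon)$. Write $J=J_p$ and
$$\mathcal G=\{\lceil(1+\varepsilon)^j\rceil:j\ge0\}\cap[1,K].$$
For every $r\le K$ there is $r'\in\mathcal G$ with $r'\le r\le(1+\varepsilon)r'$, and then $J(r)\le(1+\varepsilon)J(r')$. So it suffices to treat $r\in\mathcal G$. The elements of $\mathcal G$ that are at most $x$ sum to at most $4Mx$.

Fix an optimal joint solution $V_r$ for each $r\in\mathcal G$. *Stage $j$* consists of the $O_\varepsilon(1)$ points of $\mathcal G$ in $[M^{2j},M^{2j+2})$. Let $S_j$ be the union of the supports of their solutions, and let $H_j=\bigcup_{i\le j-L}S_i$. Then
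$$|H_j|\le4pM^{2(j-L)+3}\le M^{2j-1}.\tag{1}$$

**Step 1: Removing old and crowded rows.** Let $r$ be in stage $j$. Fewer than $\varepsilon r$ rows of $V_r$ have more than $Mp$ nonzero entries. Let $H$ consist of these rows together with $H_j$. Then $(I-P_H)V_r$ is an $Mp$-contraction, with certificate $P_HV_r$.

Take $B'$ from Lemma 4.3 and put $A_r=[I_{H\setminus H_j},B']$. This is a $p^{O_\varepsilon(1)}$-contraction with at most $(1+\varepsilon)r$ columns. It is supported in $S_j\setminus H_j$, and
$$\operatorname{tr}Q_{H_j}+\operatorname{var}(A_r)\ge(1-\varepsilon)J(r).$$

**Step 2: Merging within a stage.** The matrices $A_r$ of stage $j$ form a chain with $\ell=O_\varepsilon(1)$ and at most $8M^{2j+3}$ columns. Apply Theorem 5.1 with a single window and $\Lambda=8M^3$. Sort the resulting columns by decreasing variance, and truncate or pad with zeros to exactly $M^{2j+2}$ columns.

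This gives a $p^{O_\varepsilon(1)}$-contraction $W_j$ supported in $S_j\setminus H_j$. For every $r$ in stage $j$, its first $r$ columns have variance at least $\frac{1-\varepsilon}{1+\varepsilon}\operatorname{var}(A_r)$. Hence the matrix
$$\widetilde A_r=[\,I_{H_j},\ \text{first $r$ columns of }W_j\,]$$
satisfies $\|\widetilde A_r\|\le1$ and $\operatorname{var}(\widetilde A_r)\ge(1-3\varepsilon)J(r)$.

**Step 3: Merging the stages.** For each stage $j\ge0$ define two blocks,
$$Y_{2j+1}=[\,I_{H_j\setminus H_{j-1}},\ \text{first $M^{2j+1}$ columns of }W_j\,],$$
$$Y_{2j+2}=[\,\text{remaining columns of }W_j\,].$$
Both are supported in $H_{j+L}\setminus H_{j-1}$. The blocks therefore form a $(p^{O_\varepsilon(1)},2L+2)$-chain. End a window after every odd block and after the last block.

Let $r$ be in stage $j$. The matrix $\widetilde A_r$ consists of columns of this chain. In the notation of Theorem 5.1, inequality (1) gives the following bounds.

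- If $r\le M^{2j+1}$, use the window containing block $2j+1$. Then $N_{i-1}+k\le r+3M^{2j-1}$.
- If $r>M^{2j+1}$, use the window containing block $2j+2$. Then $N_{i-1}+k\le r+3M^{2j}$.

In both cases $N_{i-1}+k\le(1+3\varepsilon)r$ and $N_i\le3M^{2j+3}\le3M^3r$. Theorem 5.1 with $\Lambda=3M^3$ thus gives a single contraction $X$ with
$$F_X(r)\ge\frac{(1-\varepsilon)(1-3\varepsilon)}{1+3\varepsilon}J(r)\ge(1-7\varepsilon)J(r)\qquad(r\in\mathcal G).$$
Sort its columns, and truncate or pad to $K$ columns. The result $Y$ is an $s_1$-contraction with $s_1=2^{O_\varepsilon(L^{3/2}\log L)}$.

**Step 4: Exact orthogonality.** Write $I-Y^\top Y=Z^\top Z$ with $s_1$-sparse columns. Put $r_0=64M^3$, and choose $C_\varepsilon$ so that $s\ge4r_0s_1$. Let $q_K$ be the $K$-th largest diagonal entry of $Q$, so that $J(r)\ge rq_K$.

Both $Y$ and $Z$ have at most $Ks_1$ nonzero rows, and $n\ge Ks$. We can therefore assign $2r_0$ private coordinates to each nonzero row $a$ of $Z$, avoiding the support of $Y$ and the $K$ largest diagonal entries.

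Among the vectors on these coordinates, those that are $Q$-orthogonal to the first $r_0$ columns of $Y$ form a subspace of dimension at least $r_0$. The trace of $Q$ on this subspace is at most $2r_0q_K$. So it contains a unit vector $u_a$ with $u_a^\top Qu_a\le2q_K$.

Apply Lemma 4.4 with $\beta=\varepsilon$. The resulting columns are orthonormal and $s$-sparse. Prefixes of length at most $r_0$ lose no variance. A prefix of length $r\in\mathcal G$ with $r>r_0$ has variance at least $J(r)/2$ in $Y$, so it loses more than an $\varepsilon$ fraction with probability at most $16M^2/r$. These probabilities sum to at most $32M^3/r_0=1/2$. Hence some choice of signs works for all $r\in\mathcal G$. $\square$

## 6 A Lower Bound via Tensor Products

The hard matrix places one sparse subspace on each factor of a tensor product. We show that a sparse orthonormal family can capture only $O(\kappa^2)$ of these subspaces in total.

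*Proof of Theorem 3.4.* Taking $Q=I$ shows that $\rho\ge1$. We may therefore assume that $\xi$, and hence $p$, exceeds a large constant.

**The matrix.** Put
$$w=\lfloor\log p\rfloor,\quad m=2^w,\quad b=\lceil\log\xi\rceil,\quad T=\lfloor w/(3b)\rfloor\ge w/(6b).$$
For $1\le t\le T$, let $d_t=2^{\lceil w/3\rceil+b(t-1)}$. These numbers lie in $[m^{1/3},m^{2/3}]$. Choose $A_t\subseteq\mathbb F_2^w$ of size $d_t$ so that the matrix
$$B_t(y,y')=\frac1{d_t}\sum_{a\in A_t}(-1)^{a\cdot(y+y')}\qquad(y,y'\in\mathbb F_2^w)$$
has all off-diagonal entries at most $\mu=m^{-1/8}$ in absolute value. A random set works: by Hoeffding's inequality for sampling without replacement [16], it fails with probability at most $2m\exp(-m^{1/12}/2)<1$.

The matrix $B_t$ has unit diagonal, and $(d_t/m)B_t$ is an orthogonal projection of rank $d_t$. Let $N=m^T$, and let $P_t$ apply this projection to the $t$-th factor of $(\mathbb R^m)^{\otimes T}$. Its rank is $r_t=Nd_t/m$. Its range has an orthonormal basis of $m$-sparse vectors, obtained by using coordinate vectors in the other factors. Define
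$$Q=\sum_{t=1}^T\frac{2^t}{r_t}P_t,\qquad K=r_T,$$
and pad $Q$ with zeros to any dimension $n\ge\max\{N,Ks\}$. Then $J_p(r_t)\ge2^t$.

Let $x_1,\dots,x_K$ be orthonormal and $s$-sparse, and let $y_k$ be the restriction of $x_k$ to the first $N$ coordinates. Put
$$\Sigma_t=\sum_{k\le r_t}y_ky_k^\top,\qquad a_t=\langle P_t,\Sigma_T\rangle/r_t .$$
Note that $0\preceq\Sigma_t\preceq\Sigma_T\preceq I$.

**A bounded polynomial.** For $\theta\in[0,1]$, the matrix
$$W_\theta=\bigotimes_{t=1}^T\big((1-\theta)I+\theta B_t\big)$$
is positive semi-definite with trace $N$. Hence $\varphi(\theta)=\langle W_\theta,\Sigma_T\rangle/N$ lies in $[0,1]$.

If two indices differ in exactly $j$ factors, the corresponding entry of $W_\theta$ is $\theta^j$ times a number of absolute value at most $\mu^j$. The absolute values of the entries of $\Sigma_T$ sum to at most $\sum_k\|y_k\|_1^2\le sN$.

Let $\psi$ be the truncation of $\varphi$ to degree $\Delta=\lfloor16\kappa\rfloor$. Since $m\ge\sqrt p$, we have $|\varphi-\psi|\le s\mu^{\Delta+1}\le1$ on $[0,1]$, so $|\psi|\le2$ there. Markov's inequality states that a polynomial of degree at most $\Delta$ satisfies $|\psi'|\le2\Delta^2\max|\psi|$ on $[0,1]$. Therefore
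$$\sum_t\Big(a_t-\frac{\operatorname{tr}\Sigma_T}N\Big)=\varphi'(0)=\psi'(0)\le1024\kappa^2 .$$
Since $T\operatorname{tr}\Sigma_T/N\le Tm^{-1/3}\le1$, we conclude that $\sum_ta_t\le1025\kappa^2$.

**A bad prefix.** Use $\langle P_u,\Sigma_t\rangle\le a_ur_u$ for $u\le t$, and $\langle P_u,\Sigma_t\rangle\le r_t$ for $u>t$. This gives
$$\frac{\sum_{k\le r_t}x_k^\top Qx_k}{J_p(r_t)}\le\sum_{u\le t}2^{u-t}a_u+\sum_{j\ge1}2^{(1-b)j}\le\sum_{u\le t}2^{u-t}a_u+\frac4\xi .$$
The average of the right side over $t$ is at most $2050\kappa^2/T+4/\xi=O((\log\xi)/\xi)$. So some prefix attains at most this fraction of its joint optimum. $\square$

**Remark 6.1.** The argument also applies without padding, and hence to complete bases. Its conclusion survives small perturbations of $Q$. The obstruction therefore does not come from ties, unlike the path dependency exhibited in [1].

## 7 Discussion for Future Works

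**Remaining gaps.** Corollary 3.6 leaves a factor $\log\log p$ in the exponent. In the upper bound, this factor comes from the accuracy needed in Theorem 4.5. At sparsity exactly $p$, the price is only located between $\log p/\log\log p$ and $\log^2p$. We also do not know whether $\varepsilon=0$ is attainable with a sparsity depending only on $p$.

**Complete bases.** Our upper bounds use spare variables and cover $K\le n/s$. It is open what happens when $K$ is comparable to $n$.

**Computation.** The results describe what a sequential method can achieve. The constructions start from optimal joint solutions, the constant $C_\varepsilon$ is large, and we make no claim about running time. Efficient versions would be valuable.

## A Formal Proofs

### A.1 Proof of Theorem 4.5

We approximate the inverse Cholesky factor of a regularized Gram matrix by polynomials.

**The Gram matrix.** Let $G=Y^\top Y$. Its columns are $\ell s^2$-sparse, and its $(u,t)$ block vanishes when $|t-u|\ge\ell$. Blocks of $Y$ with the same index modulo $\ell$ have disjoint supports, so together they form an $s$-contraction. By Lemma 4.2(d), $\ell I-G$ is an $\ell s$-square.

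Let $G_t$ be $G$ with all entries outside the first $t$ block rows and columns set to zero. Then $G_t$ and $\ell I-G_t$ are also $\ell s$-squares. Let $E_t$ select the columns of block $t$.

**The polynomials.** Put $\gamma=\delta^2/16$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, define
$$e(z)=\frac{\mathcal T_d(1-2z/\ell)}{\mathcal T_d(1+2\gamma/\ell)},\qquad g(z)=\frac{1-e(z)}{z+\gamma}.$$
Since $e(-\gamma)=1$, the function $g$ is a polynomial. On $[0,\ell]$ we have
$$|e|\le\zeta:=2\exp\big(-d\sqrt{\gamma/\ell}\big).$$
Choose $d=O_\delta(\sqrt\ell\log\ell)$ so that $40d\ell\zeta\le\gamma^3$. Below, *square* means $(s\ell)^{O_\delta(d)}$-square.

Let $D_t=E_t^\top(G_t+\gamma I)g(G_t)^2E_t$. On $[0,\ell]$,
$$\frac1{4(z+\gamma)}\le(z+\gamma)g(z)^2\le\frac4\gamma .$$
By Lemma 4.2(c), $D_t$ and $(4/\gamma)I-D_t$ are squares. Moreover,
$$D_t\succeq\tfrac14E_t^\top(G_t+\gamma I)^{-1}E_t\succeq\tfrac14\big(E_t^\top(G_t+\gamma I)E_t\big)^{-1}\succeq\tfrac18I .$$

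Approximate $\big((1-\frac32\gamma)/\max\{z,\frac18\}\big)^{1/2}$ uniformly on $[0,4/\gamma]$. This gives a polynomial $h$, depending only on $\gamma$, such that
$$zh^2\le1-\gamma\ \text{ and }\ h^2\le8\ \text{ on }[0,4/\gamma],\qquad zh^2\ge1-2\gamma\ \text{ on }[\tfrac18,4/\gamma].$$
Set
$$h_t=h(D_t),\qquad R_t=g(G_t)E_th_t,\qquad\Phi_t=e(G_t)E_th_t,\qquad R=[R_1,\dots,R_T].$$
The matrix $R$ is block upper triangular. Its nonzero entries join indices at distance $O_\delta(d)$ in the graph of $G$. Hence the rows and columns of $R$, $\Phi_t$ and $YR$ are $(s\ell)^{O_\delta(d)}$-sparse.

**Diagonal blocks.** Let $\Gamma=R^\top(G+\gamma I)R$. Its $t$-th diagonal block is $D_th_t^2$. This block is at least $(1-2\gamma)I$, and $(1-\gamma)I-D_th_t^2$ is a square by Lemma 4.2(c).

**Off-diagonal blocks.** For $u<t$ we have $R_u^\top E_t=0$, and therefore
$$\Gamma_{ut}=R_u^\top(I-e(G_t))E_th_t=-R_u^\top\Phi_t .$$
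This vanishes when $t-u\ge d\ell$, because $G$ is banded.

On $[0,\ell]$ we have $g^2\le4/\gamma^2$ and $e^2\le\zeta^2$, and $8I-h_t^2$ is a square. By Lemma 4.2(a) and (c), the matrices
$$(32/\gamma^2)I-R_t^\top R_t\qquad\text{and}\qquad8\zeta^2I-\Phi_t^\top\Phi_t$$
are squares. Adding suitable multiples of these to $\|\zeta^{1/2}R_ua_u\pm\zeta^{-1/2}\Phi_ta_t\|^2$ shows that the quadratic forms
$$\pm2\langle R_ua_u,\Phi_ta_t\rangle+\frac{32\zeta}{\gamma^2}\|a_u\|^2+8\zeta\|a_t\|^2$$
are squares.

Sum these forms over all pairs with $0<t-u<d\ell$. Each index occurs in $O(d\ell)$ terms, and each $\|a_t\|^2$ receives a coefficient of at most $40d\ell\zeta/\gamma^2\le\gamma$. Thus $\gamma I\pm\Gamma_{\rm off}$ are squares, where $\Gamma_{\rm off}$ is the off-block-diagonal part of $\Gamma$.

**Conclusion.** It follows that $I-\Gamma$ is a square and that $\Gamma\succeq(1-3\gamma)I$. In particular, $R$ is invertible and $\|R\|\le\gamma^{-1/2}$. For $X=YR$, the matrix $I-X^\top X=(I-\Gamma)+\gamma R^\top R$ is a square, as required.

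Finally, let $C=R^{-1}E$. Then $C^\top\Gamma C=A^\top A+\gamma I$, so $\|C\|\le2$. Also $\Gamma C=X^\top A+\gamma R^\top E$. Hence
$$\|C-X^\top A\|\le3\gamma\|C\|+\sqrt\gamma\le\delta.\qquad\square$$

### A.2 Proof of Theorem 4.6

We may assume $\operatorname{tr}Q=1$. Let $b=\lceil4/\delta\rceil$ and $m=b^2$. If $N<m$, take an eigenbasis for $U$ and use Ky Fan's principle.

Otherwise, partition the indices into groups $H_1,\dots,H_m$ of non-increasing sizes between $N/(2m)$ and $2N/m$. Let $\eta$ be a small constant multiple of $\delta/m^3$, and define
$$D=\sum_a(1-a/m)P_{H_a},\qquad\Psi(U)=\langle D,U^\top QU\rangle .$$
For every contraction $U$, we have $\Psi(U)\in[0,1]$.

**Local search.** For a skew-symmetric $\sigma$-contraction $\Omega$, put
$$W=\frac{I+\eta\Omega+\eta^2\Omega^2/2}{(1+\eta^4/4)^{1/2}},\qquad\text{so that}\qquad W^\top W=WW^\top=\frac{I+\eta^4\Omega^4/4}{1+\eta^4/4}.$$
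The matrix $I-W^\top W$ is a nonnegative multiple of $I-(\Omega^2)^\top\Omega^2$. Hence $W$ is a $\sigma^{O(1)}$-contraction. Also $WW^\top\succeq(1-\eta^4)I$.

Start with $U=I$ and $\sigma=s$, and keep $U$ a $\sigma$-contraction throughout. Let $C_0$ be an absolute constant large enough to cover the matrices $\Omega$ used below. Whenever some skew-symmetric $\sigma^{C_0}$-contraction $\Omega$ gives $\Psi(UW)\ge\Psi(U)+\eta^3$, replace $U$ by $UW$ and $\sigma$ by $\sigma^{O(1)}$.

The process stops after at most $\eta^{-3}$ steps. At that point $\sigma=s^{O_\delta(1)}$ and $UU^\top\succeq(1-\eta)I$.

**Stationarity.** Put $\widetilde Q=U^\top QU$, so that $\operatorname{tr}\widetilde Q\le1$. In operator norm,
$$WDW^\top=D+\eta[\Omega,D]+\tfrac12\eta^2[\Omega,[\Omega,D]]+O(\eta^3).$$
Neither $\Omega$ nor $-\Omega$ gives an improving step. Therefore
$$|\langle\widetilde Q,[\Omega,D]\rangle|=O(\eta),\qquad\langle\widetilde Q,[\Omega,[\Omega,D]]\rangle\le O(\eta).$$
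Take $\Omega=B-B^\top$, where $B$ is a $\sigma^{O(1)}$-contraction with rows in $H_a$ and columns in $H_{a'}$, for $a<a'$. With $\omega=(a'-a)/m$, we have
$$[\Omega,D]=-\omega(B+B^\top),\qquad[\Omega,[\Omega,D]]=2\omega(B^\top B-BB^\top).$$
Hence
$$|\langle\widetilde Q,B\rangle|=O(m\eta),\qquad\langle\widetilde Q,B^\top B\rangle\le\langle\widetilde Q,BB^\top\rangle+O(m\eta).\tag{2}$$

**Comparison with $Y$.** If $k\ge N$, the claim follows from $F_U(N)\ge1-\eta$. So let $k<N$, and put $C=U^\top Y$ and $\Sigma=CC^\top$. Since $\|I-UU^\top\|\le\eta$, we have $\operatorname{var}(Y)\le\langle\widetilde Q,\Sigma\rangle+2\eta$.

By the first part of (2), the off-diagonal blocks of $\Sigma$ contribute $O(m^3\eta)$ in total. It remains to bound the diagonal blocks, which we denote by $\widetilde Q_a$ and $\Sigma_a$.

Fix $a<m$. Split the columns of $P_{H_{a+1}}C$ into at most $2m$ submatrices $C'$, each with at most $|H_a|$ columns. Let $E$ send the column indices of $C'$ to distinct, uniformly random coordinate vectors in $H_a$, with independent random signs. Then $B=EC'^\top$ satisfies
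$$B^\top B=C'C'^\top,\qquad\mathbb E\,BB^\top=\frac{\|C'\|_F^2}{|H_a|}P_{H_a}.$$
Average the second part of (2) over $E$ and sum over the submatrices. This gives
$$\langle\widetilde Q_{a+1},\Sigma_{a+1}\rangle\le w_a\operatorname{tr}\widetilde Q_a+O(m^2\eta),\qquad w_a=\frac{\operatorname{tr}\Sigma_{a+1}}{|H_a|}\in[0,1].$$

Choose $j\le b$ with $\operatorname{tr}\widetilde Q_j\le1/b\le\delta/4$. Bounding the first $j$ blocks by their traces, we obtain
$$\operatorname{var}(Y)\le\sum_{a\le j}\operatorname{tr}\widetilde Q_a+\sum_{j<a<m}w_a\operatorname{tr}\widetilde Q_a+\frac\delta4+O(m^3\eta).$$
The two sums give each column of $U$ a weight in $[0,1]$. The total weight is at most $2N/b+\operatorname{tr}\Sigma\le\delta N+k$. So they are at most $F_U(k+\delta N)$, and the choice of $\eta$ completes the proof. $\square$

### A.3 Proof of Theorem 3.5

**Scales.** Let $r_1=1$. Let $r_{t+1}$ be the least $r\le K$ with $J_p(r)\ge2J_p(r_t)$, as long as one exists. Then $r_{t+1}\ge2r_t$. Put $v_t=J_p(r_t)$, and let $V_t$ be an optimal solution for $r_t$.

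Assume that $q=Q_{11}$ is the largest diagonal entry. For a parameter $\alpha\in(0,1]$ fixed below, call $t$ *active* if $\alpha v_t\ge100q$. The active indices form a final segment, and
$$\sum_{t\text{ active}}\frac q{\alpha v_t}\le\frac1{50}.\tag{3}$$

For active $t$, let $H_t$ consist of row 1 and the supports of all $V_u$ with $u\le t-L$. The support of $V_u$ splits into $p$ sets of size at most $r_u$. Hence
$$\operatorname{tr}Q_{H_t}\le q+\sum_{u\le t-L}pv_u\le v_t/4 .$$
By the triangle inequality for $\operatorname{var}^{1/2}$, the matrix $Y_t=(I-P_{H_t})V_t$ has $\operatorname{var}(Y_t)\ge v_t/4$. The supports of $Y_t$ and $Y_u$ are disjoint when $|t-u|\ge L$.

**Reduction.** Suppose we find $Y'=[Y'_t]_{t\text{ active}}$ and $Z'$ such that:

- $Y'_t$ has at most $r_t$ columns and vanishes on row 1;
- the stacked matrix $\binom{Y'}{Z'}$ has orthonormal $s$-sparse columns;
- the blocks $Y'_u$ with $u\le t$ have total variance at least $\alpha v_t$, for every active $t$.

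We claim that the ratio in Definition 3.1 is then at most $200/\alpha$.

Begin the sequence with $Y'_1$ if $t=1$ is active, and with the first coordinate vector otherwise. From each active block $t\ge2$, append its best $\lfloor r_t/2\rfloor$ columns, or all of them if there are fewer. This keeps at least a third of the variance of each block. It uses at most $r_t$ columns up to block $t$.

Since $Ks\le n$, we can apply Lemma 4.4 with unused coordinate vectors $u_a$ and $\beta=1/2$. We can then complete the sequence to length $K$ with further unused coordinate vectors. The failure probability at scale $t$ is at most $48q/(\alpha v_t)$. By (3), some choice of signs gives the first $r_t$ vectors variance at least $\alpha v_t/6$ for all active $t$.

For inactive $t$, the first vector alone has variance $q>\alpha v_t/100$. Finally, if $r_t$ is the largest scale not exceeding $r$, then $J_p(r)<2v_t$. This proves the claim.

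**Part (a).** Take $\alpha=1/(16L^2)$. Color the coordinates independently and uniformly by residues modulo $L$. Let $Y'_t$ keep the rows of $Y_t$ whose color is $t$ modulo $L$. These blocks have disjoint supports, so $Z'=\operatorname{diag}(V_t-Y'_t)$ gives orthonormal $p$-sparse stacked columns.

The quantity $\chi_t=\operatorname{tr}(Y_t^\top QY'_t)$ is the sum of $c_j=(QY_tY_t^\top)_{jj}$ over the kept rows. We have $\sum_jc_j=\operatorname{var}(Y_t)$, and $\sum_jc_j^2\le q\operatorname{var}(Y_t)$ by Cauchy–Schwarz. Chebyshev's inequality gives
$$\Pr\big[\chi_t<\operatorname{var}(Y_t)/(2L)\big]\le16Lq/v_t\le q/(\alpha v_t).$$
By (3), some coloring avoids all these events. For that coloring, $\operatorname{var}(Y'_t)\ge\chi_t^2/\operatorname{var}(Y_t)\ge\alpha v_t$.

**Part (b).** Take $m=2^{\lceil\log L\rceil}$ and $\alpha=1/(4m)$. The orthogonal $m\times m$ Haar wavelet matrix has first row $m^{-1/2}(1,\dots,1)$, and each of its columns $\theta_0,\dots,\theta_{m-1}$ has $1+\log m$ nonzero entries.

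The blocks $\theta_{t\bmod m}\otimes Y_t$ are mutually orthogonal. Let $Y'_t=m^{-1/2}Y_t$ be their first $n$ rows. Their remaining rows, stacked with $\operatorname{diag}(V_t-Y_t)$, form $Z'$. The stacked columns are $(1+\log m)p$-sparse, and $\operatorname{var}(Y'_t)\ge\alpha v_t$.

**Part (c).** For bounded $\kappa$ this follows from (b). Otherwise, for a small constant $c_0$, take
$$\ell=\min\{L,\lfloor c_0\kappa^2/\log^2(2\kappa)\rfloor\}\ge2,\qquad m=\lceil L/\ell\rceil,\qquad\alpha=1/(64m).$$

Let $H$ be the set of rows of $Y_t$ with more than $p$ nonzero entries, so that $|H|<r_t$. If $\operatorname{tr}Q_H\ge v_t/16$, replace $Y_t$ by $I_H$. Otherwise, set these rows to zero. In both cases $Y_t$ becomes a $p$-contraction with variance at least $v_t/16$, and its support does not grow.

Each residue class of indices modulo $m$ now forms a $(p,\ell)$-chain. Apply Theorem 4.5 to each class with $\delta=1/2$. The coefficient matrices have norm at most 2. So the output blocks up to index $t$ in the class of $t$ have variance at least $v_t/64$.

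Let $Y'$ consist of all output blocks, ordered by $t$ and multiplied by $m^{-1/2}$. Lemma 4.2(d) supplies $Z'$. Since $m,\ell\le L\le p^3$, the stacked columns have sparsity $p^{O(\sqrt\ell\log\ell)}$, which is at most $p^\kappa$ when $c_0$ is small. The resulting ratio is $O(m)=O(1+L\log^2(2\kappa)/\kappa^2)$. $\square$
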